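\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem*{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\E}{\mathbf{E}}
\let\P\relax\DeclareMathOperator{\P}{\mathbf{P}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\RF}{RF}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}

\title{A Short Proof of Joint Asymptotic Normality\\ for Random Forest Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An honest random forest estimates a regression function by averaging deep trees over subsamples. Li (2020) showed that its estimates at finitely many distinct points are jointly asymptotically normal and asymptotically independent. His argument requires a stable splitting rule, predetermined candidate splits, and a high probability of splitting at random. We give a short proof that requires none of the three. Up to a small error in mean square, a tree's estimation error is a weighted sum of the residuals in a fixed ball around the test point. The Hajek projections of these sums have disjoint supports, so they are exactly orthogonal, and the theorem reduces to Lyapunov's central limit theorem.
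\end{abstract}

\section{Introduction}

A random forest \cite{breiman} predicts a response by averaging many trees, each of which partitions the feature space into boxes and reports the mean response in the box containing the test point. Wager and Athey \cite{wa} proved that the prediction at one point is asymptotically normal when the trees are honest and grown on subsamples. Many questions involve several points. To compare the treatment effects in two subpopulations, for instance, one needs the joint law of two predictions made from the same data.

Li \cite{li} addressed this problem. His main result (\cite[Sections 3.4, 3.5 and 4]{li}) is that the predictions at distinct points are jointly asymptotically normal, with a covariance matrix whose off-diagonal entries vanish relative to its diagonal. Most of his proof concerns how the location of one observation affects a distant leaf. He follows this effect through a directed acyclic graph of possible splits, couples the trees grown with and without conditioning on the observation, and sums total variation bounds over the levels of the graph. This is the reason for his additional assumptions.

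This paper shows that the effect of one observation never has to be examined. Subtract the true regression value from the tree, and set aside the residuals near the test point. What is left has a small mean square, because leaves are small. Its Hajek projection then has a small variance too, \emph{however the splits respond to the data}. The part set aside has an explicit projection supported near the test point. No coupling or stability estimate enters, and the multivariate Hoeffding decomposition and determinant expansions of \cite{li} are not needed either. We obtain Li's theorem under weaker hypotheses.

Several ingredients come from earlier work. The use of Hajek projections, and versions of Propositions~\ref{prop:hoeffding}, \ref{prop:diam} and~\ref{prop:lower}, are due to Wager and Athey \cite{wa}. They draw on Meinshausen \cite{meinshausen} and Wager and Walther \cite{ww} for the size of leaves, and on the potential nearest neighbors of Lin and Jeon \cite{lj}. We prove all three propositions here. Independence through disjoint neighborhoods is the classical mechanism for kernel regression (see \cite{schuster}), and Li uses it for the residual part of the covariance \cite[Proposition 3]{li}. N\"af, Emmenegger, B\"uhlmann and Meinshausen \cite[Theorem 5]{naf} show, at a single test point, that the variance of the projection is governed by the conditional variance of the response there. Our contribution is to localize the tree \emph{before} projecting it (Proposition~\ref{prop:local}), which replaces all of Li's covariance analysis.

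Other multivariate results have different aims. Ritzwoller and Syrgkanis \cite{rs} approximate high-dimensional $U$-statistics, including forests, by a Gaussian vector having the covariance of the Hajek projection. Shi, Bhattacharjee, Balasubramanian and Polonik \cite{shi} treat forests without subsampling on Poisson data, and Neumeyer, Rabe and Trabs \cite{nrt} construct confidence bands for centered purely random forests. We use none of these results.

Section 2 describes the model. Section 3 states the theorem and derives it from four propositions, which are proved in the appendix. Section 4 treats the variants of the model, and Section 5 concludes.

\section{Model Setup and Assumptions}

\subsection{Tree Estimators}

The observations $Z_i=(X_i,Y_i)$, $1\le i\le n$, are IID with $X_i\in\X=[0,1]^p$. Put
\[
m(x)=\E(Y\mid X=x),\qquad \sigma^2(x)=\Var(Y\mid X=x),\qquad \varepsilon_i=Y_i-m(X_i).
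\]
A tree grown on $Z_1,\dots,Z_s$, with independent randomization $\xi$, cuts $\X$ recursively along coordinate directions. Let $L(x)$ be the leaf containing $x$. After averaging over $\xi$, the prediction at $x$ is
\begin{equation}\label{eq:tree}
T(x)=\sum_{i=1}^s w_i(x)Y_i,\qquad
w_i(x)=\E_\xi\frac{\ind\{X_i\in L(x)\}}{\#\{j\le s: X_j\in L(x)\}}.
\end{equation}
As in \cite{li,wa}, the algorithm treats the observations symmetrically.

\subsection{From Trees to Forests}

The forest estimate $\RF(x)$ is the average of $T(x)$ over all $\binom ns$ subsamples of size $s$. It is therefore the $U$-statistic with kernel $T(x)$. Throughout, $s\asymp n^\beta$ for a fixed $\beta\in(0,1)$.

\subsection{Model Assumptions}

\begin{assumption}[Honesty]\label{a:honest}
The splits depend only on the features and on $\xi$.
\end{assumption}

Li works with this form of honesty and mentions two others, which we cover in Section 4.

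\begin{assumption}[Randomized Cyclic Splits]\label{a:cyclic}
Before each split a coin with heads probability $\delta\in(0,1]$ is tossed, independently of the data and of all earlier choices. Along each branch, successive heads force splits on the coordinates $1,2,\dots,p,1,2,\dots$ in turn.
\end{assumption}

\begin{assumption}[Regularity]\label{a:regular}
For fixed $\alpha\in(0,1/2)$ and $K\ge1$, each child receives at least a fraction $\alpha$ of its parent's points, and each leaf holds at most $K$ points.
\end{assumption}

In particular no leaf is empty, so the weights $w_i(x)$ are nonnegative and sum to one.

\begin{assumption}[Distribution of the Data]\label{a:data}
The density of $X$ lies between constants $0<\lambda_-\le\lambda_+<\infty$ on $\X$. The function $m$ is Lipschitz, $\inf_x\sigma^2(x)>0$, and $\sup_x\E(|\varepsilon|^{2+\eta}\mid X=x)<\infty$ for some $\eta>0$.
\end{assumption}

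Li's bounded third moment, which he uses for the Lindeberg condition, is the case $\eta=1$. It has to be read as an absolute moment (see Section 4.3).

We do not assume splitting stability, or $\delta>1-\alpha$, or that candidate splits come from a predetermined finite list \cite[Assumption 4]{li}. That last assumption also requires each child to keep at least a fraction $\alpha$ of the side being cut. Call the trees \emph{side-balanced} if this holds for all splits of nodes with at least $s^{1/8}$ points, outside an event of probability $O(1/s)$. Side balance affects only the value of our exponent,
\begin{equation}\label{eq:gamma}
\gamma=\frac{0.7\,\kappa\alpha\delta}{p\log(1/\alpha)}\in(0,1),
\qquad
\kappa=\begin{cases}1&\text{for side-balanced trees, as in \cite{li},}\\ \lambda_-/\lambda_+&\text{otherwise.}\end{cases}
\end{equation}

\section{Gaussianity of the Forest at Several Points}

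\subsection{Test Points and Notation}

Fix distinct points $x_1,\dots,x_q\in\X$, and let $r>0$ be so small that the open balls $B_k$ of radius $r$ around them are disjoint. We write $T$ and $\RF$ for the vectors of predictions at these points, and $\mu=\E T=\E\RF$. The symbol $\|\cdot\|$ is the $L^2$ norm of a random variable, and $|\cdot|$ is Euclidean length. Positive constants $c,C$ do not depend on $n$, and all bounds are for sufficiently large $n$.

\subsection{Hajek Projections}

For a symmetric square-integrable kernel $f(Z_1,\dots,Z_s)$, define its \emph{first projection} by
\[
f^{(1)}(z)=\E(f\mid Z_1=z)-\E f.
\]
The map $f\mapsto f^{(1)}$ is linear and sends constants to zero.

\begin{proposition}\label{prop:hoeffding}
If $U$ is the $U$-statistic with kernel $f$, then
\[
s\|f^{(1)}\|^2\le\Var f
\qquad\text{and}\qquad
\Bigl\|U-\E f-\frac sn\sum_{i=1}^n f^{(1)}(Z_i)\Bigr\|^2\le\Bigl(\frac sn\Bigr)^2\Var f.
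\]
\end{proposition}

Let $h=(h_1,\dots,h_q)$, where $h_k$ is the first projection of $T(x_k)$. The Hajek projections of the tree and the forest are $\mathring T=\mu+\sum_{i\le s}h(Z_i)$ and $\mathring\RF=\mu+\frac sn\sum_{i\le n}h(Z_i)$. Set
\[
V=\Var\mathring\RF=\frac sn\Var\mathring T=\frac{s^2}{n}\Var h(Z_1).
\]

\subsection{Asymptotic Gaussianity}

\begin{theorem}
Under Assumptions \ref{a:honest}--\ref{a:data}, the following hold.
\begin{enumerate}
\item[(a)] $(\Var\mathring T)_{kk}\ge c/\log^p s$, and $|(\Var\mathring T)_{kl}|\le Cs^{-\gamma/2}$ for $k\ne l$. Hence the correlation matrix of $V$ tends to the identity.
\item[(b)] $V^{-1/2}(\RF-\mu)\Rightarrow N(0,I)$. The same holds with $\diag V$ or $\Var\RF$ in place of $V$.
\item[(c)] If $\beta>1/(1+2\gamma)$, then $\mu$ may be replaced in (b) by $(m(x_1),\dots,m(x_q))$.
\end{enumerate}
\end{theorem}

\begin{remark}
Li takes his subsample sizes from \cite{wa}, where
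\[
\beta>\Bigl(1+\frac{\delta}{p}\cdot\frac{\log(1/(1-\alpha))}{\log(1/\alpha)}\Bigr)^{-1}.
\]
Since $\log(1/(1-\alpha))\le(2\log2)\alpha<1.4\,\alpha$, part (c) covers this whole range when $\kappa=1$. That includes Li's trees, as well as all trees satisfying our assumptions when the features are uniform.
\end{remark}

\subsection{Covariance Bounds}

In this subsection $x$ is one test point and $B$ is its ball. We drop the index $k$, so that $T$, $h$ and $w_i$ are scalars. The splitting rule enters only through the shape and size of the leaves.

\begin{proposition}\label{prop:diam}
$\E\sum_{i=1}^s w_i|X_i-x|\le\E\diam L(x)\le Cs^{-\gamma}$.
\end{proposition}

Now split the error of the tree into the nearby residuals and the rest:
\begin{equation}\label{eq:split}
T-m(x)=\underbrace{\sum_{i=1}^s w_i\varepsilon_i\ind\{X_i\in B\}}_{T^{\mathrm{loc}}}
+\underbrace{\sum_{i=1}^s w_i\bigl[m(X_i)-m(x)+\varepsilon_i\ind\{X_i\notin B\}\bigr]}_{R}.
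\end{equation}
By honesty, the first projection of $T^{\mathrm{loc}}$ is
\begin{equation}\label{eq:phi}
\varphi(Z_1)=g(X_1)\,\varepsilon_1,\qquad\text{where}\quad g(X_1)=\ind\{X_1\in B\}\E(w_1\mid X_1)\in[0,1].
\end{equation}
Indeed, for $i\neq1$ the residual $\varepsilon_i$ has mean zero given $X_i$ and the other observations, so only the term $i=1$ survives conditioning on $Z_1$.

The first projection of $R$ records how one observation moves the splits, and it has no simple formula. But $R$ itself is small by Proposition~\ref{prop:diam}, so Proposition~\ref{prop:hoeffding} bounds its projection.

\begin{proposition}\label{prop:local}
$\Var T\le C$ and $s\|h-\varphi\|^2\le Cs^{-\gamma}$.
\end{proposition}

It remains to see that $\varphi$ is larger than this error. The function $g$ has mean about $1/s$, and nearly all of that mean comes from a set of volume $O(s^{-1}\log^p s)$. Cauchy--Schwarz then gives the following bound.

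\begin{proposition}\label{prop:lower}
$s\|\varphi\|^2\ge c/\log^p s$.
\end{proposition}

\subsection{Wrapping Up}

We now prove the theorem. Let $\varphi_k$ be the function \eqref{eq:phi} for $x_k$, and put $\tau_k=\|\varphi_k\|$. Since the balls are disjoint,
\begin{equation}\label{eq:disjoint}
\varphi_k\varphi_l=0\qquad(k\ne l).
\end{equation}
Propositions \ref{prop:local} and \ref{prop:lower}, together with $\beta<1$, give
\begin{equation}\label{eq:small}
\|h_k-\varphi_k\|/\tau_k\to0\qquad\text{and}\qquad n\tau_k^2\to\infty.
\end{equation}

\emph{Part (a).} We have $(\Var\mathring T)_{kl}=s\E h_kh_l$. For $k=l$ this is asymptotic to $s\tau_k^2\ge c/\log^p s$. For $k\ne l$, \eqref{eq:disjoint} gives
\[
h_kh_l=(h_k-\varphi_k)h_l+\varphi_k(h_l-\varphi_l).
\]
Both $\|h_l\|$ and $\|\varphi_k\|$ are $O(s^{-1/2})$ by Propositions \ref{prop:hoeffding} and \ref{prop:local}. Cauchy--Schwarz yields $s|\E h_kh_l|\le Cs^{-\gamma/2}$.

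\emph{Part (b).} Define a random vector $G$ and a diagonal matrix $D$ by
\[
G_k=\frac1{\sqrt n\,\tau_k}\sum_{i=1}^n\varphi_k(Z_i),\qquad D_{kk}=\frac{s\tau_k}{\sqrt n}.
\]
Then $G$ is a sum of IID centered vectors, and $\Var G=I$ exactly, by \eqref{eq:disjoint}. Since $0\le g\le1$, Assumption~\ref{a:data} gives $\E|\varphi_k|^{2+\eta}\le C\E g^2\le C\tau_k^2$. The Lyapunov sum for coordinate $k$ is thus at most $C(n\tau_k^2)^{-\eta/2}\to0$, and so $G\Rightarrow N(0,I)$. By Proposition~\ref{prop:hoeffding} and \eqref{eq:small},
\[
\Bigl\|\frac{\mathring\RF_k-\mu_k}{D_{kk}}-G_k\Bigr\|=\frac{\|h_k-\varphi_k\|}{\tau_k}\to0,
\qquad
\Bigl\|\frac{\RF_k-\mathring\RF_k}{D_{kk}}\Bigr\|\le\frac{C}{\sqrt n\,\tau_k}\to0.
\]
Hence $D^{-1}(\RF-\mu)\Rightarrow N(0,I)$, and $D^{-1}\Sigma D^{-1}\to I$ for each of $\Sigma=V$, $\diag V$ and $\Var\RF$. The matrices $Q=\Sigma^{-1/2}D$ therefore satisfy $Q^{\intercal}Q\to I$. They are bounded, and each of their limit points is orthogonal and so preserves $N(0,I)$. Thus $\Sigma^{-1/2}(\RF-\mu)=QD^{-1}(\RF-\mu)\Rightarrow N(0,I)$.

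\emph{Part (c).} By honesty, the Lipschitz condition and Proposition~\ref{prop:diam},
\[
|\mu_k-m(x_k)|=\Bigl|\E\sum_i w_i(x_k)\bigl(m(X_i)-m(x_k)\bigr)\Bigr|\le Cs^{-\gamma}.
\]
So $(\mu_k-m(x_k))^2/D_{kk}^2\le Cns^{-1-2\gamma}\log^p s$, which tends to zero when $\beta(1+2\gamma)>1$. \qed

\section{Consequences and Variants}

\subsection{Shared Leaves}

Li's finite-sample heuristics are based on $M(x_k,x_l)=\E[\P(X_1\in L(x_k)\mid X_1)\P(X_1\in L(x_l)\mid X_1)]$. He bounds it by $o(s^{-1-\epsilon})$ when $k\neq l$ and $\delta>1/2$. The bound holds for every $\delta>0$. Indeed, $\P(X_1\in L(x)\mid X_1)\le K\E(w_1(x)\mid X_1)$, and $X_1$ lies outside at least one of $B_k$ and $B_l$. By symmetry and Proposition~\ref{prop:diam},
\[
M(x_k,x_l)\le K\E\bigl[w_1(x_k)\ind\{X_1\notin B_k\}+w_1(x_l)\ind\{X_1\notin B_l\}\bigr]\le Cs^{-1-\gamma}.
\]

\subsection{Other Honest Trees}

We use honesty only in the following form: given $X_i$ and the other observations, $Y_i$ is independent of $w_i$. The theorem therefore holds for Li's other two schemes.

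\emph{Sample splitting.} Here $\xi$ selects a uniformly random set $\mathcal I$ of $s'\asymp s$ indices, whose responses are hidden from the splitting rule. The averages in \eqref{eq:tree} and the counts in Assumption~\ref{a:regular} use only $\mathcal I$. The weight $w_i$ does not depend on $Y_i$, because the tree ignores $Y_i$ when $i\in\mathcal I$ and gives it weight zero otherwise. In the proof of Proposition~\ref{prop:diam} and in the binomial bound of Proposition~\ref{prop:lower}, condition on $\mathcal I$ and count its $s'$ points in place of all $s$. Nothing else changes.

\emph{Surrogate targets.} Here the splits may also use auxiliary variables $W_i$, and honesty means that $W_i$ and $Y_i$ are independent given $X_i$. Include $W_i$ in $Z_i$, and condition on $(X_1,W_1)$ in the definition of $g$. The conditional moments of $\varepsilon_1$ are unchanged, and the binomial bound holds for each value of $W_1$, so the same proofs apply.

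\subsection{The Moment Condition}

Assumption 5 of \cite{li} is written in terms of $\E(Y^3\mid X=x)$. Signed moments alone would not suffice. Let $p=q=1$, let $X$ be uniform, and take the test point $0$. Given $X$, put $\pi=e^{-1/X}$ and let $Y=\pm\pi^{-1/2}$ with probability $\pi/2$ each, and $Y=0$ otherwise. The first three conditional moments are the constants $0,1,0$, and $\mu=0$. The leaf $L(0)$ either lies in $[0,s^{-1/2}]$ or contains it. Since $\E(|Y|\mid X)=\pi^{1/2}$,
\[
\E|\RF|\le e^{-\sqrt s/2}+\P\bigl(\Bin(s,s^{-1/2})\le K\bigr)\le Ce^{-\sqrt s/2}.
\]
The proof of part (a) uses only second moments, so $V\ge cs/(n\log s)$. Hence $V^{-1/2}(\RF-\mu)\to0$ in probability, and the limit is not standard normal.

\section{Conclusion}

Forest estimates at distinct points are asymptotically independent because, to first order, they average disjoint sets of residuals. For an honest tree this follows from two geometric facts: its leaves are small, and they are boxes holding boundedly many points. The stability of the splitting rule plays no part. Our bound $O(s^{-\gamma/2}\log^p s)$ on the correlations is not meant to be sharp, and the exact rate for a given splitting rule is a separate question.

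\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:hoeffding}]
The scalar Hoeffding decomposition \cite[Section 11.4]{vdv} states that
\[
f-\E f=\sum_{\emptyset\ne S\subseteq\{1,\dots,s\}}f^{(|S|)}(Z_S)
\]
for symmetric functions $f^{(j)}$, where the variables $f^{(|S|)}(Z_S)$ are centered and orthogonal for distinct index sets $S$. Thus $\Var f=\sum_j v_j$ with $v_j=\binom sj\|f^{(j)}\|^2$. The first claim is $v_1\le\Var f$.

A given set of $j$ indices lies in a fraction $\rho_j=\binom sj/\binom nj\le(s/n)^j$ of the subsamples. So the part of $U$ of order $j$ is $\rho_j\sum_{|S|=j}f^{(j)}(Z_S)$, with $S\subseteq\{1,\dots,n\}$, and its variance is $\rho_jv_j$. Summing over $j\ge2$ gives the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:diam}]
The first inequality is immediate from \eqref{eq:tree}. For the second, put $a=0.8\,\kappa\alpha$ and $d=\lfloor\frac78\log s/\log(1/\alpha)\rfloor$. Every node of depth at most $d$ holds at least $\alpha^ds\ge s^{1/8}>K$ points, so it is not a leaf. We claim that, outside an event of probability $O(1/s)$,
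\begin{equation}\label{eq:side}
\text{each child of depth at most $d$ keeps at least a fraction $a$ of the side being cut.}
\end{equation}
For side-balanced trees, and so under Li's assumptions, this holds by hypothesis. The general case is checked below.

Let $N\sim\Bin(d,\delta)$ be the number of heads among the first $d$ splits on the branch of $x$. Each coordinate is cut at least $\lfloor N/p\rfloor$ times. On the event \eqref{eq:side} each such cut multiplies the side length by at most $1-a$, so $\diam L(x)\le2\sqrt p\,(1-a)^{N/p}$. Since $(1-a)^{1/p}\le1-a/p$,
\[
\E\diam L(x)\le2\sqrt p\,(1-\delta a/p)^d+O(1/s)\le Cs^{-\gamma}.
\]

To prove \eqref{eq:side} without side balance, let $P$ be the law of $X$ and $P_s$ the empirical law of $X_1,\dots,X_s$. The relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{bbl} state that, for a class of sets $A$ that picks out at most $\mathcal N$ subsets from any $2s$ points, each of
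\[
\sup_A\frac{P(A)-P_s(A)}{\sqrt{P(A)}}\qquad\text{and}\qquad\sup_A\frac{P_s(A)-P(A)}{\sqrt{P_s(A)}}
\]
exceeds $\theta$ with probability at most $4\mathcal Ne^{-s\theta^2/4}$. For boxes, $\mathcal N\le(2s+1)^{2p}$. Take $\theta=s^{-1/2}\log s$. Outside an event of probability $O(1/s)$, all boxes then satisfy $|\sqrt{P(A)}-\sqrt{P_s(A)}|\le\theta$. Consequently $P(A)/P_s(A)\in[0.9,1.1]$ for all boxes with at least $s^{1/8}$ points, once $s$ is large. For a child $A'$ of depth at most $d$ with parent $A$,
\[
\frac{\vol A'}{\vol A}\ge\frac{\lambda_-}{\lambda_+}\cdot\frac{P(A')}{P(A)}\ge\frac{\lambda_-}{\lambda_+}\cdot\frac{0.9}{1.1}\,\alpha\ge a.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
The weights sum to one, so convexity and honesty give $\E T^2\le\E\sum_iw_iY_i^2\le C$. The same argument applied to $R$ in \eqref{eq:split} gives
\[
\E R^2\le\E\sum_{i=1}^sw_i\bigl[(m(X_i)-m(x))^2+\sigma^2(X_i)\ind\{X_i\notin B\}\bigr].
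\]
The bracket is at most $C|X_i-x|$, because $m$ is Lipschitz, $\X$ and $\sigma^2$ are bounded, and $\ind\{X_i\notin B\}\le|X_i-x|/r$. Hence $\E R^2\le Cs^{-\gamma}$ by Proposition~\ref{prop:diam}. The kernel $R$ is symmetric, and $R^{(1)}=h-\varphi$ by \eqref{eq:split} and \eqref{eq:phi}. Proposition~\ref{prop:hoeffding} now gives $s\|h-\varphi\|^2\le\E R^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
By symmetry and Proposition~\ref{prop:diam},
\begin{equation}\label{eq:mass}
s\E g(X_1)=1-\E\sum_{i=1}^sw_i\ind\{X_i\notin B\}\to1.
\end{equation}
Put $t=4\log s/(\lambda_-(s-1))$, and let $H$ be the set of $u\in\X$ such that the box with opposite corners $x$ and $u$ has volume at most $t$. Minus the logarithm of a product of $p$ independent uniform variables has the Gamma$(p)$ law. Summing over the $2^p$ orthants around $x$,
\[
\P(X_1\in H)\le\lambda_+2^p\,t\sum_{j=0}^{p-1}\frac{\log^j(1/t)}{j!}\le\frac{C\log^ps}{s}.
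\]
If $X_1\in L(x)$, then the box with corners $x$ and $X_1$ lies in $L(x)$, so it holds fewer than $K$ of the other points. For $u\notin H$, Markov's inequality applied to $2^{-\Bin}$ therefore gives
\[
g(u)\le\P\bigl(\Bin(s-1,\lambda_-t)<K\bigr)\le2^K(1-\lambda_-t/2)^{s-1}\le2^Ks^{-2}.
\]
With \eqref{eq:mass}, this shows that $\E[g(X_1)\ind\{X_1\in H\}]\ge1/(2s)$. By Cauchy--Schwarz,
\[
\E g^2\ge\frac{1}{4s^2\P(X_1\in H)}\ge\frac{c}{s\log^ps}.
\]
Finally, $\|\varphi\|^2=\E[g^2\sigma^2]\ge c\E g^2$.
\end{proof}

\end{document}
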